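# Deciding Accuracy When Discrete Noise Meets Real Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barthe, Chadha, Krogmeier, Sistla and Viswanathan showed that $(\alpha,\beta,\gamma)$-accuracy is decidable for the language DiPWhile+, assuming Schanuel's conjecture. That language has both discrete and continuous Laplace noise, but it never lets an integer be compared with a real. We ask whether decidability needs this separation. The answer depends on the number of unbounded real parameters in the accuracy claim.

With two such parameters, checking accuracy for all inputs and all privacy budgets $\epsilon$ becomes undecidable. This holds for loop-free, $\epsilon$-differentially private programs with two real inputs, one output bit and a fixed claim. It also holds with one real input, if the output is real and the tolerance $\gamma$ varies.

For specifications in linear arithmetic and suitably definable error bounds, we prove matching positive results, even for programs that round. With one unbounded parameter, accuracy is decidable assuming Schanuel's conjecture. At a rational input with rational $\alpha$ and $\gamma$, it is decidable unconditionally. For any number of inputs and fixed rational $\epsilon$ and $\gamma$, the exponential rate at which the error probability decays in $\alpha$ is computable.

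## 1 Introduction

A differential privacy algorithm comes with a privacy claim and an accuracy claim. Barthe et al. [2021] gave accuracy claims a common form, based on the *distance to disagreement* of an input, and showed how to decide them for the language DiPWhile+. Their procedure writes the error probability as a formula of the real exponential field. Assuming Schanuel's conjecture, it handles any number of real inputs and all values of $\epsilon$ at once.

DiPWhile+ keeps integers and reals apart. A program may sample discrete Laplace noise, but it cannot add that noise to a real input or compare the two. Nor can it round. This excludes ordinary algorithms, such as a threshold test with discrete noise on an unbounded query answer, or a Laplace mechanism whose output is rounded to a grid. Barthe et al. describe the separation as important for decidability, but they do not study what happens without it.

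We ask whether the separation is really necessary. We call a program that may ignore it a *mixed program*.

### Technical contributions

The *parameters* of an accuracy claim are the real inputs, together with $\gamma$ when the output is real. For claims made for all $\epsilon>0$, and assuming Schanuel's conjecture on the decidable side, the boundary lies between one and two unbounded parameters.

**Undecidability with two parameters.** Consider the task of reporting whether $u_1\ge0$ on input $(u_1,u_2)\in\mathbb R^2$. Adding Laplace noise of scale $2/\epsilon$ gives $(\alpha,\frac12e^{-\alpha\epsilon/2},0)$-accuracy for all $\alpha$ and $\epsilon$. We show that no algorithm decides whether a loop-free, $\epsilon$-differentially private mixed program meets this claim. The same holds for the usual tail bound of the Laplace mechanism on one real input.

The difficulty is the number two. Once programs can evaluate polynomials in the integer parts of their inputs, Hilbert's tenth problem gives undecidability with nine inputs. Its two-variable case is open, so we take another route. We encode halting as the existence of an integer $x$ such that a finite automaton accepts both $x$ and $x^2$. Christol's theorem turns this into a statement about the digits of a value of an algebraic function. One more integer suffices to read those digits. The exponentials needed along the way come from $\epsilon$ and the fractional parts of the two inputs.

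This reduction uses large values of $\epsilon$. With six inputs, it works at any single value of $\epsilon$.

**Deciding accuracy.** Output probabilities of mixed programs can jump infinitely often, so they need not be definable in the real exponential field. We compute them by separating integer and fractional parts. For specifications in linear arithmetic, this gives three results:

- Accuracy with one unbounded parameter is decidable, assuming Schanuel's conjecture.
- Accuracy at a rational input, with rational $\alpha$ and $\gamma$, is decidable unconditionally.
- For any number of inputs and rational $\epsilon$ and $\gamma$, the optimal decay rate of the error probability is computable.

Table 1 lists the results. The proofs are in the appendices.

## 2 Accuracy and Mixed Programs

*Notation.* We write $\lfloor s\rfloor$ and $\{s\}$ for the integer and fractional parts of $s$, coordinatewise for vectors. The distribution $\mathsf{Lap}(\epsilon,\mu)$ has density $\frac\epsilon2e^{-\epsilon|w-\mu|}$. The distribution $\mathsf{DLap}(\epsilon,\mu)$ gives $j\in\mathbb Z$ the mass $\kappa e^{-\epsilon|j-\mu|}$, where
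$$\kappa=\frac{1-e^{-\epsilon}}{1+e^{-\epsilon}}.$$
A program $P_\epsilon$ is $\epsilon$-differentially private if $\Pr[P_\epsilon(u)\in S]\le e^\epsilon\Pr[P_\epsilon(u')\in S]$ for all measurable $S$ and all adjacent $u,u'$. Real inputs are adjacent when $\|u-u'\|_\infty\le1$.

### 2.1 Definition of accuracy

The definitions here are those of Barthe et al. [2021]. A *specification* consists of an ideal function $\det(P)$, a distance $d$ on inputs, and distances $d'_u$ on outputs. The distance to disagreement of an input $u$ is
$$\mathsf{dd}(u)=\inf\{d(u,u'):\det(P)(u')\ne\det(P)(u)\}.$$

**Definition 1.** $P_\epsilon$ is *$(\alpha,\beta,\gamma)$-accurate at $u$* if $\mathsf{dd}(u)>\alpha$ implies
$$\Pr[\,d'_u(\det(P)(u),P_\epsilon(u))\le\gamma\,]\ge1-\beta .$$

An *admissible region* $\eta$ assigns a set of triples $(\alpha,\beta,\gamma)$ to each pair $(\epsilon,u)$. **Accuracy-at-an-input** asks whether Definition 1 holds at a given $u$, for every $\epsilon>0$ and every triple in $\eta(\epsilon,u)$. **Accuracy-at-all-inputs** asks this for every $u$.

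### 2.2 Theories of the reals

Let $\mathsf{Th}_+$ be linear real arithmetic with rational coefficients. A specification is *linear* if $\det(P)$, $d$ and $(u,v,v')\mapsto d'_u(v,v')$ are given by formulas of $\mathsf{Th}_+$.

Let $\mathfrak R_{\exp}$ be the ordered real field with exponentiation. A function of $\epsilon$ is *definable in $\mathsf{Th}_{\exp}$* if its graph has a defining formula in $\mathfrak R_{\exp}$ whose only exponentials are $e^{r\epsilon}$ with $r\in\mathbb Q$. We use three known facts.

**Theorem 1.**

(a) [Wilkie 1996] Every subset of $\mathbb R$ definable in $\mathfrak R_{\exp}$ is a finite union of points and intervals.

(b) [Macintyre and Wilkie 1996] If Schanuel's conjecture holds for the reals, then the theory of $\mathfrak R_{\exp}$ is decidable.

(c) [McCallum and Weispfenning 2012] Truth is decidable for sentences $\forall\epsilon\,\varphi(\epsilon)$, where the only exponentials in the first-order formula $\varphi$ are $e^{r\epsilon}$, with $r\in\mathbb Q$ and $\epsilon$ its free variable.

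### 2.3 Mixed programs

A DiPWhile+ program has Boolean, finite-domain, integer and real variables. Its inputs and outputs are finite-domain or real. It has conditionals and while loops. It can form and compare linear expressions over its real variables, and separately over its integer variables.

Real variables can be sampled from $\mathsf{Lap}(a\epsilon,\mu)$, where $a>0$ is rational. Integer variables can be sampled from $\mathsf{DLap}(a\epsilon,\mu)$ with a finite-domain mean. Finite-domain variables can be sampled with probabilities definable in $\mathsf{Th}_{\exp}$. No real or integer variable is assigned inside a loop, and programs are assumed to terminate almost surely.

**Definition 2.** A *mixed program* follows the same rules, but may also use

- **(M1)** comparisons between an integer expression and a real expression;
- **(M2)** integer expressions inside real expressions, and assignments $z\gets\lfloor R\rfloor$ for a real expression $R$.

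Our undecidability results use only (M1). Our algorithms allow both extensions.

**Definition 3.** The *parameters* of an accuracy problem are the real inputs and, if the program has a real output, the tolerance $\gamma$. A parameter is *bounded* if the problem requires accuracy only when that parameter lies in a given bounded interval with rational endpoints.

## 3 Examples

**Example 1.** Sample $z\gets\mathsf{DLap}(\epsilon,0)$ and report whether $z\le u$. This is a threshold test with discrete noise, and it uses (M1). For $u\ge0$, its error probability is
$$\frac{e^{-\epsilon(\lfloor u\rfloor+1)}}{1+e^{-\epsilon}}.$$
This function jumps at every positive integer. By Theorem 1(a), no formula of $\mathfrak R_{\exp}$ defines it, so the procedure for DiPWhile+ does not apply.

**Example 2.** Sample $r\gets\mathsf{Lap}(\epsilon,u)$ and output $\lfloor r+\frac12\rfloor$. This is an idealized form of the rounding step in the snapping mechanism [Mironov 2012], and it uses (M2). A claim for one value of $\gamma$ has one unbounded parameter. A claim for all $\gamma$ has two.

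## 4 Undecidability of the Accuracy Problem

**Theorem 2.** Fix the ideal function $u\mapsto[u_1\ge0]$, the $\ell_\infty$ distance on inputs, and the discrete distance on outputs. From a Turing machine $\mathcal M$ one can compute a loop-free mixed program $P_\epsilon$, with two real inputs and one output bit, such that:

1. $P_\epsilon$ is $\epsilon$-differentially private for every $\epsilon>0$;
2. $P_\epsilon$ is $(\alpha,\frac12e^{-\alpha\epsilon/2},0)$-accurate at all inputs, for all $\alpha\ge0$ and $\epsilon>0$, if and only if $\mathcal M$ does not halt.

Thus Accuracy-at-all-inputs is undecidable for mixed programs with two real inputs. Its true instances are not even recursively enumerable, so no sound and effective program logic proves all of them.

**Corollary 3.** With six real inputs in place of two, the equivalence in Theorem 2 can be made to hold for each $\epsilon>0$ separately.

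The tolerance can take the place of the second input.

**Theorem 4.** Fix the ideal function $u\mapsto u$ on $\mathbb R$, the discrete distance on inputs, and the usual distance on outputs. From $\mathcal M$ one can compute a loop-free, $\epsilon$-differentially private mixed program with one real input and one real output. This program is $(0,e^{-\gamma\epsilon/2},\gamma)$-accurate at all inputs, for all $\gamma\ge0$ and $\epsilon>0$, if and only if $\mathcal M$ does not halt.

These results rest on three lemmas. A set of natural numbers is *$p$-automatic* if the base-$p$ expansions of its elements form a regular language. The first lemma uses squaring to lay a computation table over a shifted copy of itself, where an automaton can check it. (See Appendix A.)

**Lemma 5.** From $\mathcal M$ one can compute a prime $p>2$ and a $p$-automatic set $L$ with the following property. If $\mathcal M$ halts, then $x\in L$ and $x^2\in L$ for infinitely many $x$. Otherwise there is no such $x$.

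The second lemma replaces the automaton by one inequality with two integer unknowns. It has no nested exponentials. (See Appendix B.)

**Lemma 6.** From $\mathcal M$ one can compute integers $m\ge1$ and $B\ge2$, and an expression $F(x,y,t_1,\dots,t_4)$. The expression is built from integers, its variables and $e^{t_1},\dots,e^{t_4}$, using ring operations and division by everywhere positive subexpressions. It has the following properties.

(a) If $\mathcal M$ halts, then $F>0$ for some integers $x>m$, $y\ge0$ and $t=(1,x^2,x^3,x^4)\ln B$.

(b) If $\mathcal M$ does not halt, then $F\le0$ for all integers $x>m$, $y\ge0$ and all $t\in[0,\infty)^4$.

All six arguments of $F$ fit into two inputs and the privacy budget. For $u_1,u_2\ge0$, put
$$x=\lfloor u_1\rfloor+m+1,\qquad y=\lfloor u_2\rfloor,\qquad t=(\epsilon\{u_1\},\ \epsilon\{u_2\},\ \epsilon,\ \epsilon x).\tag{1}$$
The point in Lemma 6(a) is reached at $\epsilon=x^3\ln B$, $\{u_1\}=x^{-3}$ and $\{u_2\}=x^{-1}$.

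The third lemma turns the sign of such an expression into the bias of a coin. Let $X,X'\sim\mathsf{Lap}(\epsilon,0)$ and $Z,Z'\sim\mathsf{DLap}(\epsilon,0)$ be independent. For $s\ge0$, a program with (M1) can test the following events:
$$
\begin{aligned}
\kappa&=\Pr[Z=0],\\
\omega_1(s)&=\Pr[X>s]=\tfrac12e^{-\epsilon s},\\
\omega_2(s)&=\Pr[X>0,\ X'>0,\ X+X'>s]=\tfrac14(1+\epsilon s)e^{-\epsilon s},\\
\omega_3(s)&=\Pr[Z\le s<Z+1]=\kappa e^{-\epsilon\lfloor s\rfloor},\\
\omega_4(s)&=\Pr[Z\ge0,\ Z'\ge0,\ Z+Z'\le s<Z+Z'+1]=\kappa^2(\lfloor s\rfloor+1)e^{-\epsilon\lfloor s\rfloor}.
\end{aligned}
$$
Given real program variables $s_1,\dots,s_k\ge0$, let $\mathcal A$ be the $\mathbb Q$-algebra of functions generated by $\kappa$ and the $\omega_i(s)$ with $s\in\{1,s_1,\dots,s_k\}$.

**Lemma 7.** The following constructions are effective.

(a) Take an expression built from rationals and $\epsilon$, $e^\epsilon$, $\epsilon s_i$, $e^{\epsilon s_i}$, $\lfloor s_i\rfloor$, $e^{\epsilon\lfloor s_i\rfloor}$, using ring operations and division by everywhere positive subexpressions. It can be written as $h/h_0$ with $h,h_0\in\mathcal A$ and $h_0>0$ everywhere.

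(b) For $h\in\mathcal A$, there are a rational $\lambda>0$ with $|\lambda h|\le1$ and a loop-free subroutine $\mathsf{Coin}_h$ that returns heads with probability $\frac12(1+\lambda\kappa h)$. The only extension it uses is (M1).

Appendix C proves Lemma 7 and derives Theorem 2, Corollary 3 and Theorem 4.

## 5 Deciding Accuracy for Mixed Programs

**Table 1.** Results for mixed programs with linear specifications. The conditions on the admissible region are given in the theorems.

| Result | Problem | Unbounded parameters | Budget $\epsilon$ | Status |
|---|---|---|---|---|
| Thm 10 | an-input | none (rational $u,\alpha,\gamma$) | all | decidable |
| Thm 9 | all-inputs | at most one | all | decidable assuming Schanuel |
| Thm 2 | all-inputs | two inputs | all | undecidable |
| Thm 4 | all-inputs | one input and $\gamma$ | all | undecidable |
| Cor 3 | all-inputs | six inputs | any one value | undecidable |
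| Thm 11 | decay rate | any number of inputs (rational $\gamma$) | one rational value | computable |

### 5.1 Output probabilities

Separating integer and fractional parts splits a probability into sums over Presburger sets and integrals over bounded polyhedra. A sum with one integer parameter has a closed form on each residue class. That closed form also makes sense at real values of the parameter. (See Appendix D.)

**Lemma 8.** Fix a mixed program and the values of its finite-domain inputs. Let $\psi$ be a $\mathsf{Th}_+$ formula in the parameters $v$ and the output, and let $\Pi(v,\epsilon)$ be the probability that $\psi$ holds. The following statements hold effectively.

(a) For rational $v$, the function $\Pi(v,\cdot)$ is definable in $\mathsf{Th}_{\exp}$.

(b) Let $v=(v_0,v')$, with $v_0\in\mathbb R$ and $v'$ in a bounded rational box. There are an integer $D\ge1$ and functions $\Pi_0,\dots,\Pi_{D-1}$, definable in $\mathfrak R_{\exp}$, such that
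$$\Pi((Dk+r+f,\ v'),\epsilon)=\Pi_r(k,f,v',\epsilon)\qquad(k\in\mathbb Z,\ 0\le r<D,\ 0\le f<1).$$

### 5.2 Decidability assuming Schanuel's conjecture

By Lemma 8(b), finding a counterexample amounts to finding an integer in a definable subset of the line. Such a subset is a finite union of points and intervals.

**Theorem 9.** Consider Accuracy-at-all-inputs for mixed programs when (a) the specification is linear, (b) $\eta$ is given by a formula of $\mathfrak R_{\exp}$, and (c) at most one parameter is unbounded. This problem is Turing reducible to the theory of $\mathfrak R_{\exp}$. In particular, it is decidable assuming Schanuel's conjecture for the reals.

Theorems 2 and 4 show that "one" cannot be replaced by "two" in (c).

### 5.3 Unconditional results

**Theorem 10.** Accuracy-at-an-input is decidable for mixed programs when (a) the specification is linear, (b) the input is rational, and (c) the region consists of the triple $(\alpha,\beta(\epsilon),\gamma)$, with $\alpha,\gamma$ rational and $\beta$ definable in $\mathsf{Th}_{\exp}$.

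It is also decidable whether a mixed program with finite-domain inputs and outputs, and a given adjacency relation, is $\epsilon$-differentially private for all $\epsilon>0$.

The second statement removes the separation from the decision procedure for $\epsilon$-differential privacy of Barthe et al. [2020].

Finally, the undecidability results do not affect the exponent in an accuracy claim. For fixed $\epsilon$ and $\gamma$, let $\beta^*(\alpha)$ be the least $\beta$ for which the program is $(\alpha,\beta,\gamma)$-accurate at all inputs.

**Theorem 11.** Take a mixed program with any number of inputs, a linear specification, and rationals $\epsilon>0$ and $\gamma\ge0$. Either $\beta^*(\alpha)=0$ for all large $\alpha$, or there is a rational $\rho\ge0$ with
$$\beta^*(\alpha)=e^{-\rho\epsilon\alpha+O(\log\alpha)}\qquad(\alpha\to\infty).$$
One can decide which case holds and compute $\rho$.

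Appendix E proves Theorems 9–11.

## 6 Related Work

*Accuracy.* The closest work is Barthe et al. [2021]. Their undecidability proof simulates a counter machine in an unbounded loop, and their decision procedures keep integers and reals apart. The programs in our reductions have no loops. The union bound logic [Barthe et al. 2016] and trace abstraction modulo probability [Smith et al. 2019] prove accuracy claims but are incomplete.

*Privacy.* Barthe et al. [2020] decide privacy for finite inputs and outputs, under the same separation. Chadha et al. [2021] treat a class of automata that read streams of reals. Gaboardi et al. [2020] study the complexity of privacy for loop-free Boolean programs.

*Undecidability with few unknowns.* Using a periodic function to bring integers into a real problem goes back to Richardson [1968]. The bound of nine unknowns for Hilbert's tenth problem is Matiyasevich's; see Jones [1982]. Reading a coefficient from the digits of a large number is a standard device. Jones and Matiyasevich [1982] use it to obtain exponential Diophantine representations with very few unknowns. Those representations nest exponentials freely, whereas substitution (1) supplies only four. Our normal form for algebraic series follows Furstenberg [1967], and lifting automatic sequences to characteristic zero appears in Denef and Lipshitz [1987]. Lemma 7(b) is an elementary Bernoulli factory [Keane and O'Brien 1994].

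*Mixed linear arithmetic.* The separation into integer and fractional parts is known [Weispfenning 1999; Bouchy et al. 2008]. So are closed forms for sums over Presburger sets [Woods 2015] and for mixed sums and integrals over polyhedra [Baldoni et al. 2013]. Lemma 8 applies these ideas with $\epsilon$ left symbolic.

*Schanuel's conjecture.* Berarducci and Gallinaro [2026] give a new proof of Theorem 1(b). Pinelis [2026] mentions a recently claimed proof of the conjecture itself. We have not examined that claim, and we keep the conjecture as a hypothesis. Only Theorem 9 uses it.

## 7 Conclusions

The separation of integers from reals is not needed to check accuracy at a rational input. Assuming Schanuel's conjecture, it is not needed for claims with one unbounded parameter either. With two unbounded parameters, allowing comparisons across the separation makes accuracy undecidable.

Two questions remain. For bounded $\epsilon$, we do not know the least number of inputs that gives undecidability; Corollary 3 shows that it is at most six. Also, the violations produced by our reductions are extremely small. We do not know whether accuracy can be decided up to a factor $1+\delta$ in $\beta$.

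## References

- J.-P. Allouche and J. Shallit. 2003. *Automatic Sequences*. Cambridge University Press.
- V. Baldoni, N. Berline, M. Köppe and M. Vergne. 2013. Intermediate sums on polyhedra: computation and real Ehrhart theory. *Mathematika* 59.
- G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu and P.-Y. Strub. 2016. A program logic for union bounds. *ICALP*.
- G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla and M. Viswanathan. 2020. Deciding differential privacy for programs with finite inputs and outputs. *LICS*. arXiv:1910.04137.
- G. Barthe, R. Chadha, P. Krogmeier, A. P. Sistla and M. Viswanathan. 2021. Deciding accuracy of differential privacy schemes. *PACMPL* 5 (POPL). arXiv:2011.06404.
- A. Berarducci and F. Gallinaro. 2026. On the elementary theory of the real exponential field. arXiv:2603.08365.
- F. Bouchy, A. Finkel and J. Leroux. 2008. Decomposition of decidable first-order logics over integers and reals. *TIME*.
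- R. Chadha, A. P. Sistla and M. Viswanathan. 2021. On linear time decidability of differential privacy for programs with unbounded inputs. *LICS*. arXiv:2104.14519.
- D. Chistikov and C. Haase. 2016. The taming of the semi-linear set. *ICALP*.
- G. Christol, T. Kamae, M. Mendès France and G. Rauzy. 1980. Suites algébriques, automates et substitutions. *Bull. Soc. Math. France* 108.
- J. Denef and L. Lipshitz. 1987. Algebraic power series and diagonals. *J. Number Theory* 26.
- H. Furstenberg. 1967. Algebraic functions over finite fields. *J. Algebra* 7.
- M. Gaboardi, K. Nissim and D. Purser. 2020. The complexity of verifying loop-free programs as differentially private. *ICALP*. arXiv:1911.03272.
- R. Ito. 1969. Every semilinear set is a finite union of disjoint linear sets. *J. Comput. System Sci.* 3.
- J. P. Jones. 1982. Universal Diophantine equation. *J. Symbolic Logic* 47.
- J. P. Jones and Yu. V. Matiyasevich. 1982. Exponential Diophantine representation of recursively enumerable sets. *Proceedings of the Herbrand Symposium*.
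- M. S. Keane and G. L. O'Brien. 1994. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- A. Macintyre and A. J. Wilkie. 1996. On the decidability of the real exponential field. In *Kreiseliana*. A K Peters.
- S. McCallum and V. Weispfenning. 2012. Deciding polynomial-transcendental problems. *J. Symbolic Comput.* 47.
- I. Mironov. 2012. On significance of the least significant bits for differential privacy. *CCS*.
- I. Pinelis. 2026. Exact bounds on the distribution function of isotropic log-concave distributions. arXiv:2610.10289.
- D. Richardson. 1968. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33.
- C. Smith, J. Hsu and A. Albarghouthi. 2019. Trace abstraction modulo probability. *PACMPL* 3 (POPL).
- V. Weispfenning. 1999. Mixed real-integer linear quantifier elimination. *ISSAC*.
- A. J. Wilkie. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
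- K. Woods. 2015. Presburger arithmetic, rational generating functions, and quasi-polynomials. *J. Symbolic Logic* 80.

## A Proof of Lemma 5

**Computation tables.** We may assume that $\mathcal M$ starts on a blank one-way tape and never moves off its left end. Write a configuration as a row of length $w$, consisting of a separator $\#$ and $w-1$ cells. The cell under the head also carries the state. Let $\Gamma$ be the resulting alphabet.

Concatenate the successive rows into $\tau_0\tau_1\cdots$, and put $\tau_j=0$ for $j<0$. For $i\ge w$, a fixed local rule determines $\tau_i$ from $\tau_{i-w-1},\tau_{i-w},\tau_{i-w+1}$. The rule copies $\#$, and it erases the head if the head moves onto $\#$.

The *$w$-pairing* of a word $\tau_0\cdots\tau_{n-1}\in\Gamma^+$ is the word $(\tau_i,\tau_{i-w})_{i<n}$. Let $J$ be the regular language of words over $\Gamma\times(\Gamma\cup\{0\})$ that satisfy three conditions:

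- On the maximal initial block with second component $0$, the first components spell an initial configuration.
- At every later position except the last, the first component is given by the local rule, applied to the previous, current and next second components.
- A halting state occurs in a first component before the last position.

Then $\mathcal M$ halts if and only if some $w$-pairing lies in $J$.

**The set $L$.** Identify $\Gamma$ with a set of odd positive integers smaller than some $s\ge2$. Choose a prime $p>9s^2$. Encode a pair $(\tau,\tau')$ by the digit $4(\tau+s\tau')$; this encoding is injective on $\{0,\dots,s-1\}^2$. Let $\widehat J$ be the encoded language.

Writing base-$p$ digits from the least significant end, define $L_1$ and $L_2$ by the patterns
$$L_1:\ [2]\,0^*\,[2s]\,0^*\,\Gamma^+,\qquad L_2:\ [4]\,0^*\,[8s]\,0^*\,[4s^2]\,0^*\,\widehat J\,\{0,\dots,p-1\}^*.$$
Put $L=L_1\cup L_2$. Since $p>16$, the lowest digits show that $x,x^2\in L$ if and only if $x\in L_1$ and $x^2\in L_2$.

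An element of $L_1$ has the form $x=2+2sp^w+p^\ell T$, where $0<w<\ell$ and $T=\sum_{i<n}\tau_ip^i$ with $\tau_i\in\Gamma$. Set $\tau_i=0$ outside $0\le i<n$. Then
$$x^2=4+8sp^w+4s^2p^{2w}+\sum_{i\ge0}4(\tau_i+s\tau_{i-w})p^{\ell+i}+p^{2\ell}T^2 .$$
At each position up to $2\ell$, the contributions total less than $9s^2$. These totals are therefore the actual digits of $x^2$. The digit at position $2\ell$ is odd, because $\tau_0^2$ is odd and all other contributions are even.

**Correctness.** If $\mathcal M$ halts, choose a word whose $w$-pairing is in $J$. Every $\ell>\max(2w,n)$ then gives $x\in L_1$ and $x^2\in L_2$.

Conversely, let $x\in L_1$ and $x^2\in L_2$. The digits matched up to the end of $\widehat J$ are all even, so they lie below position $2\ell$. The first three nonzero digits of $x^2$ are at positions $0$, $w$ and $\min(2w,\ell)$.

If $\ell\le2w$, the third of these digits is $4\tau_0$ or $4\tau_0+4s^2$, and neither equals $4s^2$. Hence $2w<\ell$, and the word matched by $\widehat J$ starts at position $\ell$. That word encodes the $w$-pairing of a prefix of $\tau$, so $\mathcal M$ halts. ∎

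## B Proof of Lemma 6

Take $p$ and $L$ from Lemma 5. Let $\chi$ be the indicator function of $L$, and put $\Phi=\sum_n\chi(n)z^n\in\mathbb F_p[[z]]$.

We use Christol's theorem in the following constructive form [Christol et al. 1980; Allouche and Shallit 2003, §12.2]. From an automaton for $L$, one can compute $a_0,\dots,a_r\in\mathbb F_p[z]$ with $a_0\ne0$ and $\sum_ia_i\Phi^{p^i}=0$.

**Step 1: a series with integer coefficients.** Let $m-1$ be the order of $a_0$ at $z=0$. Write $\Phi=R+z^m\overline G$, where $R$ is a polynomial and $\overline G=\sum_{n\ge1}\chi(n+m)z^n$. In characteristic $p$, the relation becomes
$$\sum_{i\ge0}a_iR^{p^i}+a_0z^m\overline G+\sum_{i\ge1}a_iz^{mp^i}\overline G^{\,p^i}=0 .$$
The second and third terms are divisible by $z^{2m}$, so the first is too. Also $a_0z^m=z^{2m-1}(c+za')$ for some $c\in\mathbb F_p^\times$ and some polynomial $a'$. Dividing by $cz^{2m-1}$ gives
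$$\overline G=z\overline Q(z,\overline G)$$
for a computable polynomial $\overline Q\in\mathbb F_p[z,Y]$.

Lift $\overline Q$ to a polynomial $Q$ with coefficients in $\{0,\dots,p-1\}$. Over any commutative ring, the equation $G=zQ(z,G)$ has a unique power series solution. Let $G=\sum_nc_nz^n$ be the solution over $\mathbb Z$. It reduces to $\overline G$ modulo $p$, so
$$c_n\equiv\chi(n+m)\pmod p\qquad(n\ge1).\tag{2}$$

**Step 2: estimates for $G$.** Choose an integer $K\ge\max(1,\,2Q(1,1),\,2\partial_YQ(1,1))$. For $0\le z\le1/K$, the map $g\mapsto zQ(z,g)$ sends $[-1,1]$ into $[-\frac12,\frac12]$ and is $\frac12$-Lipschitz there.

Its iterates from $0$ are polynomials in $z$ with nonnegative coefficients, and they increase coefficientwise to $G$. So $G(z)$ converges and equals the fixed point of the map. It follows that $0\le G(z)\le\frac12$, that $0\le c_n\le K^n$, and that
$$\tfrac12|g-G(z)|\le|g-zQ(z,g)|\le\tfrac32|g-G(z)|\qquad(|g|\le1).\tag{3}$$
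Since $G$ is increasing and convex on $[0,1/K]$, it is $K$-Lipschitz on $[0,1/(2K)]$.

**Step 3: reading two digits.** Let $B\ge100K^2$ be a power of $p$. For an integer $x>m$, put
$$U=B^{x^2},\qquad z_*=1/U,\qquad V_*=U^{x-m}+U^{x^2-m}.$$
Note that $x\ge2$. For $1\le n\le x^2$, we have
$$U^nG(z_*)=\sum_{j\le n}c_jU^{n-j}+\sum_{j\ge1}c_{n+j}U^{-j}.$$
The first sum is a natural number congruent to $c_n$ modulo $p$. The second is at most $2K^{n+1}/U\le2\cdot100^{-x^2}$. Apply this with $n=x-m$ and $n=x^2-m$, and use (2). We obtain $N\in\mathbb N$ such that
$$0\le V_*G(z_*)-N<0.01,\qquad N\equiv\chi(x)+\chi(x^2)\pmod p.\tag{4}$$
In particular, $N\equiv2\pmod p$ if and only if $x,x^2\in L$.

**Step 4: the expression.** Put
$$z=e^{-t_2},\qquad E=e^{t_3}+e^{t_4},\qquad V=Ez^m,\qquad g=\frac{py+2}{V},\qquad\Lambda=1000Kx^4E,$$
and define
$$
\begin{aligned}
F={}&1-g^2-64V^2\big(g-zQ(z,g)\big)^2\\
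&-\Lambda^2\Big[(e^{t_1}-B)^2+(t_2-x^2t_1)^2+(t_3-xt_2)^2+(t_4-xt_3)^2\Big].
\end{aligned}
$$
Let $t^*=(1,x^2,x^3,x^4)\ln B$. At $t=t^*$, the square bracket vanishes, $z=z_*$ and $V=V_*$.

*Proof of (a).* Choose $x>m$ with $x,x^2\in L$. By (4), $N=py+2$ for some $y\in\mathbb N$. At $t=t^*$, we have $0\le g\le\frac12$ and $V|g-G(z)|<0.01$. By (3),
$$F\ge1-\tfrac14-64(0.015)^2>0 .$$

*Proof of (b).* Suppose that $F>0$ at an allowed point. Then each subtracted square is less than $1$. Put $\delta=1/\Lambda$. Since $t_1,t_1^*\ge0$, we have $|t_1-t_1^*|\le|e^{t_1}-B|<\delta$. The other three squares in the bracket give, in turn,
$$|t_2-t_2^*|\le2x^2\delta,\qquad|t_3-t_3^*|\le3x^3\delta,\qquad|t_4-t_4^*|\le4x^4\delta .$$

Hence $|z-z_*|\le2x^2\delta$, and both $z$ and $z_*$ lie in $[0,1/(2K)]$. As $m<x$, we also have $|\ln(V/V_*)|\le6x^4\delta$. Because $V\le E$, this gives $|V-V_*|\le12x^4\delta V\le0.012$. Therefore
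$$|VG(z)-V_*G(z_*)|\le VK|z-z_*|+\tfrac12|V-V_*|<0.01 .$$

Finally, $|g|<1$ and $V|g-zQ(z,g)|<\frac18$. By (3), $|py+2-VG(z)|<\frac14$. Together with (4), these bounds give $|py+2-N|<1$. So $N=py+2$, both $x$ and $x^2$ lie in $L$, and $\mathcal M$ halts. ∎

## C Proofs of the Remaining Results from Section 4

### C.1 Proof of Lemma 7

(a) The quotients $h/h_0$ with $h,h_0\in\mathcal A$ and $h_0>0$ form a ring. If such a quotient is everywhere positive, then $h>0$, so its inverse is also in the ring. The generators of $\mathcal A$ are positive, and
$$e^{\epsilon s}=\frac1{2\omega_1(s)},\qquad\epsilon s=\frac{2\omega_2(s)}{\omega_1(s)}-1,\qquad e^{\epsilon\lfloor s\rfloor}=\frac\kappa{\omega_3(s)},\qquad\lfloor s\rfloor=\frac{\omega_4(s)}{\kappa\,\omega_3(s)}-1 .$$
Taking $s=1$ gives $e^\epsilon$ and $\epsilon$.

(b) For some positive integer $n$, we can write $nh$ as a sum of $2^l$ terms, each of which is zero or a signed product of generators. The test $X>0$ is a fair coin. Use $l$ fair coins to select one term.

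If the term is nonzero, test an independent copy of the event for each of its factors, and one further event of probability $\kappa$. If all these events occur, return heads for a plus sign and tails for a minus sign. In every other case, return a fair coin. The probability of heads is $\frac12(1+\lambda\kappa h)$ with $\lambda=n2^{-l}$, and $|\lambda h|\le1$. ∎

### C.2 Proofs of Theorem 2 and Corollary 3

Substitute (1) into $F$. By Lemma 7(a), some $h\in\mathcal A$ has the same sign as the result on $u_1,u_2\ge0$. If $\mathcal M$ does not halt, then $h\le0$ everywhere. If $\mathcal M$ halts, then $h>0$ at some $(u,\epsilon)$ with $\{u_1\},\{u_2\}>0$.

Consider the following program. Absolute values are computed by branching.

```
ans ← [u1 ≥ 0];  r ← Lap(ε, 0)
if |r| < |u1| then output ans
else
    if u1 ≥ 0 and u2 ≥ 0 then b ← Coin_h(u1, u2) else b ← fair coin
    if b = heads then output 1 − ans else output ans
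```

Put $\theta=\lambda\kappa h$ on the nonnegative quadrant, and $\theta=0$ elsewhere. The error probability of the program is
$$\tfrac12e^{-\epsilon|u_1|}\,(1+\theta(u,\epsilon)).$$

*Accuracy.* Here $\mathsf{dd}(u)=|u_1|$. Let $\alpha$ increase to $|u_1|$. We see that the program is $(\alpha,\frac12e^{-\alpha\epsilon},0)$-accurate for all $u$, $\alpha$ and $\epsilon$ exactly when $\theta\le0$ wherever $u_1\ne0$. This holds exactly when $\mathcal M$ does not halt.

*Privacy.* If $\theta$ were zero, the output would be distributed as $[u_1+X\ge0]$, which is $\epsilon$-differentially private. The error probability of that mechanism is at most $\frac12$, and $|\theta|\le\kappa$. So each output probability of our program differs from that of the mechanism by a factor in $[1-\kappa,1+\kappa]$. Since
$$\frac{1+\kappa}{1-\kappa}=e^\epsilon,$$
the program is $2\epsilon$-differentially private. Replacing $\epsilon$ by $\epsilon/2$ in every sampling statement proves Theorem 2.

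For Corollary 3, keep $x$ and $y$ as in (1), and put $t_i=\epsilon u_{i+2}$ for $1\le i\le4$. Call $\mathsf{Coin}_h$ when all six inputs are nonnegative. The point in Lemma 6(a) is now reached for every $\epsilon>0$, and the rest of the proof is unchanged. ∎

### C.3 Proof of Theorem 4

Take $h$ from the proof of Theorem 2, and rename its arguments $(u,s)$. By Lemma 7(a), there is an everywhere positive $h_0\in\mathcal A$ such that
$$H=h\,h_0\,\epsilon^2\{s\}(1-\{s\})$$
belongs to $\mathcal A$. Then $H$ is positive somewhere if and only if $\mathcal M$ halts. Elements of $\mathcal A$ are bounded, and they are smooth in $s$ between consecutive integers. So $H$ is continuous in $s$, and $H(u,0)=0$.

Away from the integers, $\omega_3$ and $\omega_4$ are locally constant, while
$$\epsilon^{-1}\omega_1'=-\omega_1,\qquad\epsilon^{-1}\omega_2'=\tfrac12\omega_1-\omega_2 .$$
Hence we can compute $\tilde h\in\mathcal A$ that equals $H-\epsilon^{-1}\partial_sH$ for noninteger $s$. By the continuity and boundedness of $H$,
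$$\int_\gamma^\infty\epsilon e^{-\epsilon s}\,\tilde h(u,s)\,ds=e^{-\epsilon\gamma}H(u,\gamma).\tag{5}$$

The program samples $r,r'\sim\mathsf{Lap}(\epsilon,0)$ independently. If $u<0$, it outputs $u+r$. Otherwise it calls $\mathsf{Coin}_{\tilde h}(u,|r|)$, and it outputs $u+r$ on heads and $u+r'$ on tails.

Let $u\ge0$. By (5) with $\gamma=0$, heads has overall probability $\frac12$. The added noise therefore has density
$$\tfrac\epsilon2e^{-\epsilon|w|}\big(1+\tfrac12\lambda\kappa\,\tilde h(u,|w|)\big).$$
The last factor lies in $[1-\kappa,1+\kappa]$, so the program is $2\epsilon$-differentially private, as before. By (5),
$$\Pr[\,|\text{output}-u|>\gamma\,]=e^{-\epsilon\gamma}\big(1+\tfrac12\lambda\kappa H(u,\gamma)\big).$$
For $u<0$, this probability is exactly $e^{-\epsilon\gamma}$.

Every input has distance to disagreement $1$. So the program is $(0,e^{-\epsilon\gamma},\gamma)$-accurate for all $u$, $\gamma$ and $\epsilon$ if and only if $\mathcal M$ does not halt. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

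## D Proof of Lemma 8

A *floor-linear term* is built from variables and rationals by addition, multiplication by rationals, and $\lfloor\cdot\rfloor$. A *floor-linear set* is a Boolean combination of sign conditions on such terms. Every step below is effective.

**Step 1: removing the control flow.** Each Laplace or discrete Laplace statement runs at most once. We may therefore sample all the centered noise $W=(W_1,\dots,W_\nu)$ in advance, where $W_l$ has rate $a_l\epsilon$.

Real and integer assignments occur outside loops, and the other variables have finite domains. So each real or integer variable always holds one of finitely many floor-linear terms in $(v,W)$. After eliminating quantifiers from $\psi$, the program and $\psi$ can test only finitely many sign conditions. Their truth assignments partition the space of pairs $(v,W)$ into floor-linear sets $S_i$.

For fixed $(v,W)\in S_i$, the execution is a finite Markov chain that depends only on $i$ and $\epsilon$. A state records the current statement, the finite-valued variables, and the term held by each other variable. The transition probabilities are definable in $\mathsf{Th}_{\exp}$.

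Let $\pi_i(\epsilon)$ be the probability that this chain exits with $\psi$ true. It is a coordinate of the least nonnegative solution of a linear system, so it too is definable in $\mathsf{Th}_{\exp}$. We have
$$\Pi(v,\epsilon)=\sum_i\pi_i(\epsilon)\Pr[(v,W)\in S_i].\tag{6}$$

**Step 2: separating integer and fractional parts.** We claim that a floor-linear set is a finite disjoint union of *cells* $\{n+f:n\in A,\ f\in C\}$. Here $A$ is a Presburger set of integer vectors, and $C$ is a $\mathsf{Th}_+$-definable subset of the half-open unit cube.

Argue by induction on terms. Suppose that a term equals $\ell_1(n)+\ell_2(f)$ on a cell, with $\ell_1,\ell_2$ rational affine functions. Split $A$ by residues and move a constant into $\ell_2$, so that $\ell_1$ takes integer values. Since $\ell_2$ is bounded, we can split $C$ so that $\lfloor\ell_2\rfloor$ is constant, and so that $\ell_2$ is an integer either everywhere or nowhere on the piece.

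The floor of the term is now $\ell_1(n)+\lfloor\ell_2\rfloor$, which has the same form. The sign of the term is determined by linear conditions on $n$. Sums and rational multiples are handled by common refinement. This proves the claim.

Now write $W=j+w$, with $j$ the integer part and $w$ the fractional part. We have $w_l=0$ for discrete noise. Refine the cells so that each $j_l$ is either always nonnegative or always negative on a cell. Then $|W_l|=|j_l|+\sigma_lw_l$ with a fixed sign $\sigma_l$. Put $\|j\|=\sum_la_l|j_l|$. The probability of a cell factors as
$$c(\epsilon)\cdot\underbrace{\sum_{j:\,(\lfloor v\rfloor,j)\in A}e^{-\epsilon\|j\|}}_{\Sigma(\lfloor v\rfloor,\epsilon)}\cdot\underbrace{\int_{w:\,(\{v\},w)\in C}e^{-\epsilon\sum_l\sigma_la_lw_l}\,dw}_{I(\{v\},\epsilon)}.\tag{7}$$
The integral is over the continuous noise coordinates, and $c(\epsilon)$ is the product of the normalizing constants of the noise distributions.

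**Step 3: the integral.** Consider finite sums of functions of the form $\mathbf 1_{C'}\cdot R\cdot e^{\epsilon\ell}$. Here $C'$ is a bounded $\mathsf{Th}_+$-definable set, $R$ is a rational polynomial in the variables and $\epsilon^{\pm1}$, and $\ell$ is a rational affine function.

This class is closed under integrating out one variable. Indeed, the other variables can be partitioned into definable pieces, over each of which the fibre of $C'$ is a finite union of intervals with affine endpoints. Also, each $w^ne^{a\epsilon w}$ with $a\in\mathbb Q$ has a primitive of the same form.

Thus $I$ belongs to the class, and so it is definable in $\mathfrak R_{\exp}$. For rational $v$, it is definable in $\mathsf{Th}_{\exp}$.

**Step 4: the sum.** Fix all coordinates of $\lfloor v\rfloor$ except possibly one, which we call $n$. Treat $n\ge0$ and $n<0$ separately. After changing signs, we may assume $A\subseteq\mathbb N^{1+\nu}$.

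A Presburger subset of $\mathbb N^{1+\nu}$ is effectively a finite disjoint union of sets $b_0+\mathbb Nb_1+\dots+\mathbb Nb_l$, with $b_1,\dots,b_l$ linearly independent [Ito 1969; Chistikov and Haase 2016]. Let $N$ be a common denominator of the $a_l$, and put $q=e^{-\epsilon/N}$. Then the series $\sum_n\Sigma(n,\epsilon)T^n$ is a finite sum of terms
$$\frac{T^{i_0}q^{j_0}}{\prod_l(1-T^{i_l}q^{j_l})},\qquad(i_l,j_l)\in\mathbb N^2\setminus\{(0,0)\}.$$

Work over the ring $\mathcal O=\mathbb Q[q^{\pm1},(1-q^j)^{-1}:j\ge1]$, whose elements have no poles in $0<q<1$. Factors with $i_l=0$ are units of $\mathcal O$. So $\Sigma(n,\epsilon)\in\mathcal O$ for each fixed $n$. Together with (6), (7) and Step 3, this proves (a).

For (b), let $D$ be a common multiple of all the nonzero $i_l$ that occur. By multiplying numerators and denominators, we can turn each remaining factor into one of the form $1-T^Dq^j$. Differences of distinct powers of $q$ are units, so partial fractions in $T^D$ exist over $\mathcal O$. For each residue $r$ and all $k$ beyond a computable bound, they give
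$$\Sigma(Dk+r,\epsilon)=\sum_jR_{r,j}(k)\,e^{-jk\epsilon/N},\qquad R_{r,j}\in\mathcal O[k],$$
where the sum is finite.

The right side is definable in $\mathfrak R_{\exp}$ for real $k$. Negative values of $n$ are treated in the same way. The finitely many remaining values of $k$, and the finitely many values of $\lfloor v'\rfloor$, are handled by cases. Substituting into (7) and (6) proves (b). ∎

## E Proofs of Theorems 9–11

For a linear specification, $\mathsf{dd}$ and the success condition $d'_u(\det(P)(u),\text{output})\le\gamma$ are definable in $\mathsf{Th}_+$. The finitely many values of the finite-domain inputs can be treated separately.

### E.1 Proof of Theorem 9

If the program has a real output, apply Lemma 8(b) to the success condition. Otherwise, apply it to each possible output, and add the probabilities of the outputs within distance $\gamma$ of the ideal one. Let $v_0$ be the unbounded parameter, adding a dummy one if there is none.

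For each residue $r$, write a formula stating that there exist $f\in[0,1)$, $\epsilon>0$, values of the bounded parameters, and an admissible triple for which Definition 1 fails. In this formula, replace $v_0$ by $Dk+r+f$, and replace the probabilities by their expressions from Lemma 8(b). The formula defines a set $T_r\subseteq\mathbb R$ of values of $k$. The program is inaccurate if and only if some $T_r$ contains an integer.

Use the theory of $\mathfrak R_{\exp}$ to ask whether $T_r$ is unbounded. If it is, then by Theorem 1(a) it contains a half-line, and hence an integer. If it is bounded, search for an integer $n$ with $T_r\subseteq[-n,n]$, and test each integer in that interval. This gives the reduction, and Theorem 1(b) gives the last assertion. ∎

### E.2 Proof of Theorem 10

First decide in $\mathsf{Th}_+$ whether $\mathsf{dd}(u)>\alpha$. If not, accuracy holds trivially. If so, Lemma 8(a) defines the success probability $\Pi(\epsilon)$ in $\mathsf{Th}_{\exp}$. Theorem 1(c) then decides whether $\Pi(\epsilon)\ge1-\beta(\epsilon)$ for all $\epsilon>0$.

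With finite-domain inputs and outputs, privacy is a finite conjunction of inequalities
$$\Pr[P_\epsilon(u)=o]\le e^\epsilon\Pr[P_\epsilon(u')=o].$$
The same two results decide whether these hold for all $\epsilon>0$. ∎

### E.3 Proof of Theorem 11

Apply (6) to the failure condition. Use Theorem 1(c) to find the indices $i$ with $\pi_i(\epsilon)>0$ at the given $\epsilon$. Let $S$ be the floor-linear set of triples $(\alpha,u,W)$ such that $\alpha\in\mathbb N$, $\mathsf{dd}(u)>\alpha$, and $(u,W)\in S_i$ for one of these indices. For $\alpha\in\mathbb N$, the number $\beta^*(\alpha)$ is within a constant factor of
$$\sup_u\Pr[(\alpha,u,W)\in S].$$

Decompose $S$ into cells as in Appendix D. Call a cell *thick* if the integral in (7) is positive for some value of $\{u\}$. This means that some fibre of $C$ has nonempty interior in the continuous noise coordinates, which is decidable in $\mathsf{Th}_+$. The other cells have probability zero at every input.

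Let $\mu(\alpha)$ be the least $\|j\|$ such that $(\alpha,n,j)\in A$ for some $n$ and some thick cell. If there is no such $j$, put $\mu(\alpha)=\infty$; in that case $\beta^*(\alpha)=0$. Otherwise, there are constants $C_1,C_2>0$, independent of $\alpha$, such that
$$C_1e^{-\epsilon\mu(\alpha)}\le\beta^*(\alpha)\le C_2(1+\mu(\alpha))^\nu e^{-\epsilon\mu(\alpha)}.\tag{8}$$
For the lower bound, fix one witnessing fractional part for each thick cell, and keep only the minimizing term in (7). For the upper bound, note that the integrals in (7) are uniformly bounded, and sum $e^{-\epsilon\|j\|}$ over all $j\in\mathbb Z^\nu$ with $\|j\|\ge\mu(\alpha)$.

The function $N\mu$ is Presburger definable, where $N$ is a common denominator of the $a_l$. So on each residue class modulo a computable integer, $\mu$ is eventually infinite or eventually affine with a computable rational slope.

Since $\beta^*$ is nonincreasing, (8) forces the same alternative and the same slope $\rho$ on every class. Monotonicity also extends the estimate to real $\alpha$. Finally, take the least slope over the values of the finite-domain inputs. ∎
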